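\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Reachable states of heat equations coupled by odd powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron and Guilleron steered to $0$ three heat equations with cubic couplings, using one bounded control in an open set $\omega$. We ask which other states can be reached, for cascades of any length with odd power couplings. We prove that the reachable set depends neither on the time nor on the initial state. A state is reachable if and only if it is the final value of a solution outside a compact subset of $\omega$ and satisfies explicit inequalities in $\omega$. In these inequalities, the smoothness required of a component depends on the size of the previous ones. For states supported in a fixed compact subset of $\omega$, they give the optimal cost up to a constant. For the three cubic equations, such a state with a single nonzero component is reachable exactly when this component has Zygmund regularity $2$, $8$ or $26$, according to its rank. On an interval, with controls compactly supported in an interior subinterval, we describe the whole reachable set explicitly.
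\end{abstract}

\section{Introduction}

Fix integers $N\ge1$ and $n\ge2$, and odd positive integers $p_1,\dots,p_{n-1}$. Let $\Omega\subset\R^N$ be a bounded connected open set with $C^2$ boundary, and let $\omega\subset\Omega$ be open and nonempty. Write $P:=\partial_t-\Delta$, and let $\chi_A$ be the indicator function of a set $A$. We consider the control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
Py_1=u\chi_\omega&\text{in }(0,T)\times\Omega,\\
Py_{j+1}=y_j^{p_j}&\text{in }(0,T)\times\Omega,\quad 1\le j\le n-1,\\
y=0&\text{on }(0,T)\times\partial\Omega,
\end{array}\right.
\end{equation}
with state $y=(y_1,\dots,y_n)$ and scalar control $u$. The system of Coron and Guilleron \cite{CG}, which we call the \emph{cubic system}, corresponds to $n=3$, $p_1=p_2=3$ and $(y_1,y_2,y_3)=(\gamma,\beta,\alpha)$.

As in \cite{CG}, initial states belong to $L^\infty(\Omega)^n$ and controls to $L^\infty((0,T)\times\Omega)$. Solving the equations one after the other gives a unique bounded solution, which is continuous on $(0,T]\times\overline\Omega$. A state $v$ is \emph{reachable from $y^0$ in time $T$} if, for some control, the solution with $y(0)=y^0$ satisfies $y(T)=v$. Our aim is to identify the reachable states.

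Define integers $m_j$ and $\sigma_j$ by
\[
m_1:=1,\quad m_{j+1}:=p_jm_j,\qquad \sigma_1:=2,\quad\sigma_{j+1}:=p_j\sigma_j+2 .
\]
We equip $\R^N$ with the maximum norm, and balls are open. For a function $f$ on a ball $B$, let
\[
\osc_\sigma(f,B):=\inf\Big\{\sup_B|f-\pi|;\ \pi\text{ a polynomial of degree at most }\sigma\Big\}.
\]
Given $v=(v_1,\dots,v_n)$, a ball $B$ of radius $r$ and $s>0$, set
\[
S_1:=sr^2+\sup_B|v_1|,\qquad S_{j+1}:=r^2S_j^{p_j}+\sup_B|v_{j+1}|,
\]
and consider the inequalities
\begin{equation}\label{star}
\osc_{\sigma_j}(v_j,B)\le s\,r^{2j}\prod_{i<j}S_i^{p_i-1},\qquad 1\le j\le n .
\end{equation}
For an open set $O$, let $[v]_O\in[0,+\infty]$ be the infimum of the $s>0$ such that \eqref{star} holds for all balls $B\subset O$. Our main result is the following.

\begin{thm}\label{main}
For $v\in C^0(\overline\Omega)^n$, the following properties are equivalent.
\begin{itemize}
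\item[(a)] $v$ is reachable from some initial state in some time $T>0$.
\item[(b)] $v$ is reachable from every initial state in every time $T>0$.
\item[(c)] $v$ satisfies both of the following conditions.
\begin{itemize}
\item[(Int)] $[v]_O<+\infty$ for every open set $O\Subset\omega$.
\item[(Ext)] There are a compact set $K\subset\omega$, a time $\tau>0$, a bounded control $\bar u$ and a bounded continuous map $\bar y:[-\tau,0]\times(\overline\Omega\setminus K)\to\R^n$ such that $(\bar y,\bar u)$ solves the equations of \eqref{sys} in $(-\tau,0)\times(\Omega\setminus K)$, $\bar y=0$ on $\partial\Omega$, and $\bar y(0)=v$ on $\Omega\setminus K$.
\end{itemize}
\end{itemize}
If (c) holds with $\bar u=0$, the control in (b) can be taken to vanish outside a compact subset of $\omega$.
\end{thm}

The implication (a)$\Rightarrow$(b) is global exact controllability to trajectories in any time. It allows us to speak simply of \emph{reachable} states. If $v$ has compact support in $\omega$, then (Ext) holds with $\bar y=0$, and \eqref{star} is the only condition. In this case \eqref{star} also gives the cost of the control.

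\begin{thm}\label{cost}
Let $K\subset\omega$ be compact and let $T>0$. There is $C>0$ such that, for every $v\in C^0(\R^N)^n$ supported in $K$,
\[
C^{-1}[v]_{\R^N}\le\inf\big\{\|u\|_{L^\infty};\ u\text{ steers $0$ to $v$ in time }T\big\}\le C[v]_{\R^N},
\]
where $\inf\emptyset=+\infty$.
\end{thm}

For a positive integer $\sigma$, let $\mathcal Z^\sigma$ be the space of continuous functions on $\R^N$ such that
\[
\|f\|_{\mathcal Z^\sigma}:=\sup|f|+\sup_{x,r}\,r^{-\sigma}\osc_\sigma(f,B(x,r))<+\infty .
\]
This is the Zygmund space $B^\sigma_{\infty,\infty}$, see \cite{Tr}.

\begin{cor}\label{zyg}
Let $K\subset\omega$ be compact and let $v$ be a continuous state, supported in $K$, whose only nonzero component is $v_j$. Then $v$ is reachable if and only if $v_j\in\mathcal Z^{\sigma_j}$. The cost of reaching it from $0$ in time $T$ is comparable to $\|v_j\|_{\mathcal Z^{\sigma_j}}^{1/m_j}$, with constants independent of $v$.
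\end{cor}

For the cubic system, $(\sigma_1,\sigma_2,\sigma_3)=(2,8,26)$ and \eqref{star} reads
\[
\osc_2(\gamma,B)\le sr^2,\qquad \osc_8(\beta,B)\le sr^4S_1^2,\qquad\osc_{26}(\alpha,B)\le sr^6S_1^2S_2^2 .
\]
Thus the Zygmund regularity required of $\alpha$ is $6$ where $\beta\gamma\ne0$. It is $10$ on an open set where one of $\beta,\gamma$ vanishes identically and the other has no zero. It is $26$ on an open set where both vanish identically. The inequalities also settle all intermediate cases, whatever the zero sets of $\beta$ and $\gamma$.

In particular the reachable set of the cubic system is not convex. Take $\beta\in\mathcal Z^4\setminus\mathcal Z^8$ with compact support in $\omega$, and $\gamma\in C_0^\infty(\omega)$ equal to $1$ on this support. Then $(\gamma,\beta,0)$ and $(-\gamma,\beta,0)$ are reachable, and their midpoint is not.

In dimension one we can also make (Ext) explicit when $\bar u=0$. Let $D_\rho:=\{z\in\mathbb C;\ |\Re z|+|\Im z|<\rho\}$.

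\begin{thm}\label{oned}
Let $\Omega=(0,L)$ and $\omega=(a,b)$ with $0<a<b<L$. Let $T>0$, $y^0\in L^\infty(\Omega)^n$ and $v\in C^0([0,L])^n$. The state $v$ is reachable from $y^0$ in time $T$ by a control vanishing outside some compact subset of $\omega$ if and only if (Int) holds and there is $\varepsilon\in(0,b-a)$ such that, for every $j$,
\begin{itemize}
\item the restriction of $v_j$ to $[0,a+\varepsilon)$ extends to an odd holomorphic function on $D_{a+\varepsilon}$;
\item the restriction of $v_j(L-\cdot)$ to $[0,L-b+\varepsilon)$ extends to an odd holomorphic function on $D_{L-b+\varepsilon}$.
\end{itemize}
\end{thm}

These results lie between two lines of research. The first is the null controllability of parabolic systems whose linearization at $0$ is not controllable.
\begin{itemize}
\item Two equations with a cubic coupling are treated in \cite{CGR}, by the return method.
\item Two equations with any odd power are treated in \cite{LB}, by building controls of the heat equation which have a regular odd root. See \cite{LBT} for a local result with additional semilinear terms.
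\item The cubic system is shown to be globally null controllable in \cite{CG}. The case $v=0$ of Theorem~\ref{main} contains this result, and the extension to odd powers conjectured there.
\end{itemize}
The second is the description of reachable states for a single heat equation with boundary controls.
\begin{itemize}
\item For the linear equation on an interval, they were related to holomorphic functions on a square in \cite{MRR,DE}. The exact space for $L^2$ controls was found in \cite{HO}. Balls are treated in \cite{SW}.
\item For semilinear equations, \cite{LR,ELT,ET} show that small states with a suitable holomorphic extension are reachable.
\end{itemize}
The semilinear results just quoted are sufficient conditions for small data, in situations where the linearized equation is controllable. We do not know of an earlier necessary and sufficient condition for the reachability of a state of a nonlinearly coupled parabolic system.

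Let us compare our method with that of \cite{CG}. There, one compactly supported trajectory is constructed, and fictitious controls are eliminated from the linearized system in a region where $\beta\gamma\neq0$ along this trajectory. Here the final state is imposed, together with its zeros, and sharp estimates are needed at all scales. We keep the idea of fictitious controls (see also \cite{GP,CL}), but we eliminate them in the nonlinear system itself. Theorems~\ref{main} and~\ref{cost} follow from two local statements. The first one gives the necessity of \eqref{star}.

\begin{prop}\label{nec}
For all $r_0,M>0$ there is $s>0$ with the following property. Let $y$ be continuous on $(t_0-r_0^2,t_0]\times B(x_0,r_0)$, with
\begin{equation}\label{hypnec}
|y_j|\le M\ \ (j\le n),\qquad|Py_1|\le M,\qquad Py_{j+1}=y_j^{p_j}\ \ (j<n).
\end{equation}
Then $v:=y(t_0)$ satisfies \eqref{star} on $B(x_0,r)$ for every $r\in(0,r_0]$.
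\end{prop}

The second one removes fictitious controls and, at the same time, changes the final state.

\begin{prop}\label{suf}
Let $O\subset\R^N$ be a bounded open set, $K\subset O$ a nonempty compact set, and $T,M>0$. There are a compact set $K'\subset O$ and $C>0$ with the following property. Let $\check y:[0,T]\times O\to\R^n$ and $v:O\to\R^n$ be continuous, with
\begin{gather*}
|\check y_j|\le M,\quad|P\check y_j|\le M,\quad|v_j|\le M\ \ (j\le n),\qquad[v]_O\le M,\\
P\check y_{j+1}=\check y_j^{p_j}\text{ outside }[T/2,T]\times K\ \ (j<n),\qquad \check y(T)=v\text{ on }O\setminus K .
\end{gather*}
Then there is a bounded continuous $y:[0,T)\times O\to\R^n$, equal to $\check y$ outside $[T/4,T)\times K'$, such that
\[
|Py_1|\le C\quad\text{and}\quad Py_{j+1}=y_j^{p_j}\ \ (j<n)\quad\text{in }(0,T)\times O,
\]
and $y(t,x)\to v(x)$ as $t\to T$, for every $x\in O$.
\end{prop}

Section~\ref{secnec} proves Proposition~\ref{nec} by an iteration in the manner of Campanato \cite{Ca}, with polynomial solutions of the nonlinear system as local models. Section~\ref{secsuf} proves Proposition~\ref{suf}. We patch such polynomials together as in Whitney's extension theorem \cite{Wh}, and then cancel the error exactly. This last step matches local averages on a fine subdivision of the Whitney cubes. It borrows from the atomic decompositions of Coifman and Rochberg \cite{CR} and from feedback control by local averages \cite{AT}. Theorems~\ref{main} and~\ref{cost} and Corollary~\ref{zyg} are deduced in Section~\ref{secmain}, and Theorem~\ref{oned} in Appendix~\ref{app}.

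\begin{rem}
Theorem~\ref{cost} is an infinite-dimensional analogue of the ball-box estimates of sub-Riemannian geometry \cite{NSW}: the right-hand sides of \eqref{star} play the role of the sides of the box, at each point and each scale. We do not make (Ext) explicit for general states when $N\ge2$, nor for controls acting up to $\partial\omega$.
\end{rem}

\section{Proof of Proposition~\ref{nec} (necessary condition)}\label{secnec}

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $N$, the exponents and the constants in the statement being proved. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Equations are understood in the sense of distributions, and $H$ is the heat kernel, extended by $0$ for $t\le0$. On $\R^{1+N}$ we use the distance
\[
d((t,x),(t',x')):=\max\{|t-t'|^{1/2},|x-x'|\}.
\]
We shall use the classical interior estimates. If $|f|+r^2|Pf|\le1$ on $(t_0-r^2,t_0]\times B(x_0,r)$, then $r|\nabla f|\lesssim1$ on the cylinder of radius $r/2$ with the same vertex $(t_0,x_0)$. If moreover $Pf=0$, the corresponding bounds hold for all derivatives.

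Let $\mathcal P_\sigma$ be the space of polynomials in $(t,x)$ of degree at most $\sigma$, where $t$ has degree $2$. For every $t_0$, the map $\pi\mapsto(P\pi,\pi(t_0,\cdot))$ is a bijection from $\mathcal P_\sigma$ onto the product of $\mathcal P_{\sigma-2}$ and the space of polynomials in $x$ of degree at most $\sigma$. Indeed, it is injective and the dimensions agree. A \emph{polynomial trajectory} is a family $q=(q_1,\dots,q_n)$ such that
\[
q_j\in\mathcal P_{\sigma_j},\qquad Pq_1=0,\qquad Pq_{j+1}=q_j^{p_j}.
\]
By the above bijection, the $q_j(t_0,\cdot)$ can be any prescribed polynomials of degrees at most $\sigma_j$.

For $r>0$ and a bounded map $v:A\to\R^n$, we define numbers $W_j=W_j(v,A,r)$ and $w_j=w_j(v,A,r)$ by $W_0=w_0=p_0:=1$ and
\begin{equation}\label{weights}
W_j:=r^2W_{j-1}^{p_{j-1}}+\sup_A|v_j|,\qquad w_j:=r^2w_{j-1}W_{j-1}^{p_{j-1}-1}.
\end{equation}
When $A$ is a ball of radius $r$, $w_j$ is the right-hand side of \eqref{star} for $s=1$. By induction,
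\begin{equation}\label{order}
r^{\sigma_j}\le w_j\le r^2W_{j-1}^{p_{j-1}}\le W_j .
\end{equation}
Multiplying $r$ by a fixed factor changes these numbers by bounded factors. We write $v\sim v'$ on $A$ (at scale $r$) if
\[
\sup_A|v_j-v'_j|\lesssim w_j(v,A,r)\quad\text{for all }j .
\]
Finally, an \emph{$r$-set} is a subset of $\R^{1+N}$ of diameter at most $1000r$ which contains a slice $\{t\}\times B(x,r/1000)$.

\begin{lem}\label{close}
Let $q$ and $q'$ be polynomial trajectories.
\begin{itemize}
\item[(i)] If $v\sim v'$ on $A$, then $W_j(v,A,r)\asymp W_j(v',A,r)$, and likewise for $w_j$. Hence $\sim$ is symmetric and transitive, up to a change of constants. Moreover $r^2|v_j^{p_j}-(v'_j)^{p_j}|\lesssim w_{j+1}(v,A,r)$ on $A$.
\item[(ii)] Let $A,A'$ be $r$-sets at distance at most $1000r$. Then $W_j(q,A,r)\asymp W_j(q,A',r)$, and likewise for $w_j$. If $q\sim q'$ on $A$, then $q\sim q'$ on $A'$. If $A'\subset A$ and $q\sim v$ on $A$, then $q\sim v$ on $A'$.
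\item[(iii)] If $Q$ is a translate of $[0,r^2)\times[0,r)^N$, then $W_j(q,Q,r)\asymp w_j(q,Q,r)+\sup_Q|q_j|$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{close}.}
(i) By \eqref{order}, $\sup_A|v_j-v_j'|\lesssim r^2W_{j-1}(v,A,r)^{p_{j-1}}$. The comparison of the $W_j$ follows from \eqref{weights} by induction, and it implies that of the $w_j$. The last claim follows from the mean value theorem.

(ii) Let $\hat A$ be the $d$-ball of radius $4000r$ around the center of the slice contained in $A$. It contains $A$ and $A'$. Scaling and the equivalence of norms on $\mathcal P_{\sigma_n}$ give
\begin{equation}\label{poly}
\sup_{\hat A}|\pi|\lesssim\sup_A|\pi|+r^2\sup_{\hat A}|P\pi|,\qquad\pi\in\mathcal P_{\sigma_n}.
\end{equation}
Taking $\pi=q_j$, we get $W_j(q,\hat A,r)\lesssim W_j(q,A,r)$ by induction. Since $A$ and $A'$ play symmetric roles, this proves the first claim, and the third one follows. For the second claim, take $\pi=q_j-q_j'$ and argue by induction, bounding $r^2P\pi$ on $\hat A$ as in (i).

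(iii) For $j=1$ there is equality. If the claim holds for $j$, then
\[
r^2W_j^{p_j}\lesssim r^2w_j^{p_j}+r^2\sup_Q|Pq_{j+1}|\lesssim w_{j+1}+\sup_Q|q_{j+1}|,
\]
which, with \eqref{order}, gives the claim for $j+1$.\cqfd

Let $\Gamma_r:=(t_0-r^2,t_0]\times B(x_0,r)$.

\begin{lem}\label{camp}
Let $y$ be continuous on $\Gamma_{r_0}$ and satisfy \eqref{hypnec}. For every $r\in(0,r_0]$ there is a polynomial trajectory $q^r$ such that $y\sim q^r$ on $\Gamma_r$ at scale $r$. The constants depend on $r_0$ and $M$, but not on $r$ or $y$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{camp}.}
Write $W_j(r):=W_j(y,\Gamma_r,r)$ and $w_j(r):=w_j(y,\Gamma_r,r)$. These are nondecreasing functions of $r$. Set $y_0:=Py_1$, $q_0^r:=0$, $\sigma_0:=0$, $m_0:=1$, and
\[
\mu_j:=\sigma_j+\frac{m_j}{2m_n}.
\]
Then $\mu_j=2+p_{j-1}\mu_{j-1}$ and $\sigma_j<\mu_j\le\sigma_j+1/2$. By induction on $j$, we construct $q_j^r\in\mathcal P_{\sigma_j}$ with $Pq_j^r=(q_{j-1}^r)^{p_{j-1}}$ and prove that, for $0<r\le\rho\le r_0$,
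\begin{gather}
\sup_{\Gamma_r}|y_j-q_j^r|\lesssim w_j(r),\label{ind1}\\
w_j(\rho)\lesssim(\rho/r)^{\mu_j}w_j(r),\label{ind2}\\
W_j(\rho)\lesssim(\rho/r)^{\mu_j}W_j(r).\label{ind3}
\end{gather}
These estimates are clear for $j=0$. Assume them for $j-1$. Then \eqref{ind2} follows from \eqref{weights}. Moreover $F_r:=Py_j-(q_{j-1}^r)^{p_{j-1}}$ satisfies
\begin{equation}\label{Fr}
r^2|F_r|\lesssim w_j(r)\quad\text{on }\Gamma_r .
\end{equation}
Among the $\pi\in\mathcal P_{\sigma_j}$ with $P\pi=(q_{j-1}^r)^{p_{j-1}}$, let $q_j^r$ minimize $\sup_{\Gamma_r}|y_j-\pi|$. Call the minimum $\mathcal E(r)$. Testing with the $\pi$ which vanishes at time $t_0$ shows that $\mathcal E(r)\lesssim1$.

Let $\lambda\in(0,1/2]$. The function $y_j-q_j^r-H*(F_r\chi_{\Gamma_r})$ solves the heat equation in $\Gamma_r$, and $|H*(F_r\chi_{\Gamma_r})|\lesssim w_j(r)$ by \eqref{Fr}. Let $\pi_1\in\mathcal P_{\sigma_j}$ be the Taylor polynomial of this function at $(t_0,x_0)$. Then $P\pi_1=0$, and the interior estimates give
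\[
|y_j-q_j^r-\pi_1|\lesssim\lambda^{\sigma_j+1}\mathcal E(r)+w_j(r)\quad\text{on }\Gamma_{\lambda r}.
\]
Next, $F_r-F_{\lambda r}$ belongs to $\mathcal P_{\sigma_j-2}$. Let $\pi_2\in\mathcal P_{\sigma_j}$ satisfy $P\pi_2=F_r-F_{\lambda r}$ and $\pi_2(t_0,\cdot)=0$. By scaling and \eqref{Fr}, $|\pi_2|\lesssim w_j(r)$ on $\Gamma_{\lambda r}$. The polynomial $q_j^r+\pi_1+\pi_2$ is admissible in the definition of $\mathcal E(\lambda r)$. With \eqref{ind2}, we obtain
\[
\frac{\mathcal E(\lambda r)}{w_j(\lambda r)}\le C\lambda^{1/2}\frac{\mathcal E(r)}{w_j(r)}+C\lambda^{-\mu_j},
\]
where $C$ does not depend on $\lambda$. Fix $\lambda$ with $C\lambda^{1/2}\le1/2$. By \eqref{order}, $\mathcal E/w_j$ is bounded on $[\lambda r_0,r_0]$. It is therefore bounded on $(0,r_0]$, which is \eqref{ind1}.

For \eqref{ind3}, only the term $\sup_{\Gamma_\rho}|y_j|$ of $W_j(\rho)$ needs an argument. Let $\rho_k:=2^{-k}\rho$, and let $l$ be the first index with $\rho_l\le r$. By \eqref{ind1}, we have $|q_j^{\rho_k}-q_j^{\rho_{k+1}}|\lesssim w_j(\rho_k)$ on $\Gamma_{\rho_{k+1}}$ and $|q_j^{\rho_l}|\lesssim W_j(r)$ on $\Gamma_{\rho_l}$. These polynomials have degree at most $\sigma_j$, so
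\[
\sup_{\Gamma_\rho}|y_j|\lesssim w_j(\rho)+\sum_{k<l}2^{k\sigma_j}w_j(\rho_k)+(\rho/r)^{\sigma_j}W_j(r).
\]
By \eqref{ind2}, $w_j(\rho_k)\lesssim2^{-k\mu_j}(\rho/r)^{\mu_j}W_j(r)$ for $k<l$. Since $\mu_j>\sigma_j$, this gives \eqref{ind3}.\cqfd

We can now prove Proposition~\ref{nec}. By Lemmas~\ref{camp} and~\ref{close}, $y\sim q^r$ on the slice $\{t_0\}\times B(x_0,r)$. Hence
\[
\osc_{\sigma_j}(v_j,B(x_0,r))\le Cw_j(v,B(x_0,r),r).
\]
For $s\ge1$, the right-hand side of \eqref{star} is at least $s\,w_j(v,B(x_0,r),r)$. So $s=\max\{C,1\}$ has the required property.\cqfd

\section{Proof of Proposition~\ref{suf} (sufficient condition)}\label{secsuf}

Choose an open set $O_1$ with $K\subset O_1\Subset O$, and set
\[
K':=\overline{O_1},\qquad U:=(T/4,T)\times O_1,\qquad\Sigma:=[T/2,T]\times K .
\]
A \emph{dyadic cube} of size $r=r_Q\in2^{\mathbb Z}$ is a translate $Q$ of $[0,r^2)\times[0,r)^N$ by an element of $r^2\mathbb Z\times r\mathbb Z^N$. We denote its center by $(t_Q,x_Q)$. Let $\mathcal W$ be the family of maximal dyadic cubes with $d(Q,U^c)\ge10r_Q$. It is a partition of $U$, and $d(Q,U^c)\le22r_Q$ for $Q\in\mathcal W$.

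Let $Q^*$ and $Q^{**}$ be the open neighborhoods of $Q$ of radii $r_Q$ and $2r_Q$. Two cubes $Q,Q'\in\mathcal W$ are \emph{neighbors} if $Q^*\cap Q'^*\ne\emptyset$. Then $r_{Q'}/r_Q\in\{1/2,1,2\}$, so each cube has a bounded number of neighbors. We fix a partition of unity $(\phi_Q)_{Q\in\mathcal W}$ on $U$ with
\[
0\le\phi_Q\in C_0^\infty(Q^*),\qquad r_Q|\nabla\phi_Q|+r_Q^2|\partial_t\phi_Q|+r_Q^2|\Delta\phi_Q|\lesssim1 .
\]
We begin with an approximate solution which has the right final value.

\begin{lem}\label{approx}
There are polynomial trajectories $q^Q$, $Q\in\mathcal W$, and a continuous map $Y:[0,T)\times O\to\R^n$ with the following properties. The map $Y$ equals $\check y$ near every point outside $U$, and $Y(t,x)\to v(x)$ as $t\to T$ for every $x\in O$. The numbers $W_j(Q):=W_j(q^Q,Q,r_Q)$ and $w_j(Q):=w_j(q^Q,Q,r_Q)$ satisfy
\begin{gather}
W_j(Q)\lesssim1,\qquad W_j(Q)\asymp W_j(Q')\ \text{ if $Q,Q'$ are neighbors},\label{slow}\\
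|Y_j-q_j^Q|+r_Q^2|P(Y_j-q_j^Q)|\lesssim w_j(Q)\quad\text{on }Q.\label{Yq}
\end{gather}
\end{lem}

Note that \eqref{slow} gives $w_j(Q)\lesssim r_Q^2$, and $w_j(Q)\asymp w_j(Q')$ for neighbors.

\medskip
\noindent\textbf{Proof of Lemma~\ref{approx}.}
Fix $\delta>0$ such that
\[
d\big(\Sigma,\{t\le T/4\}\cup(\R\times O_1^c)\big)\ge4\delta,\qquad d\big(U,\{t\le0\}\cup(\R\times O^c)\big)\ge4\delta .
\]
Call $Q\in\mathcal W$ \emph{small} if $r_Q\le\delta/1000$. If $Q$ is small and $d(Q,\Sigma)\le2\delta$, the part of $U^c$ nearest to $Q$ is $\{t\ge T\}$, and therefore
\begin{equation}\label{top}
T-t_Q\le(23r_Q)^2 .
\end{equation}
We distinguish three kinds of cubes.
\begin{itemize}
\item $Q$ is \emph{large} if it is not small. We set $q^Q:=0$.
\item $Q$ is \emph{terminal} if it is small and $d(Q,\Sigma)\le\delta$. We set $\hat Q:=\{T\}\times B(x_Q,50r_Q)$, and regard $v$ as a function on $\{T\}\times O$. Since $[v]_O\le M$, and since the values of a polynomial trajectory at time $T$ can be prescribed, there is $q^Q$ with $v\sim q^Q$ on $\hat Q$.
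\item $Q$ is \emph{regular} if it is small and $d(Q,\Sigma)>\delta$. Consider the cylinders $\Gamma_r$ with vertex $(\min\{T,t_Q+(49r_Q)^2\},x_Q)$, and set $\hat Q:=\Gamma_{50r_Q}$. This set contains $Q^{**}$ and the neighbors of $Q$. The cylinder $\Gamma_{\delta/2}$ lies in $((0,T]\times O)\setminus\Sigma$. So Lemma~\ref{camp} gives $q^Q$ with $\check y\sim q^Q$ on $\hat Q$.
\end{itemize}
As $v$ and $\check y$ are bounded, Lemma~\ref{close} gives $W_j(Q)\lesssim1$ in all cases.

We claim that, if $Q$ and $Q'$ are neighbors, then
\begin{equation}\label{compat}
q^Q\sim q^{Q'}\quad\text{on }Q^{**}\cup Q'^{**}\text{ at scale }r_Q .
\end{equation}
If one of the cubes is large, this holds because the polynomials are bounded on this set and, by \eqref{order}, the $w_j$ are bounded from below. If both are regular, then $q^Q\sim\check y\sim q^{Q'}$ on $Q$. In the remaining case, both are small and one of them, say $Q$, is terminal. By \eqref{top} applied to $Q'$, the slice $A:=\{T\}\times B(x_Q,r_Q)$ is contained in $\hat Q\cap\hat Q'$. If $Q'$ is regular, then $A$ does not meet $\Sigma$, so $\check y=v$ on $A$. Hence $q^Q\sim v\sim q^{Q'}$ on $A$, whether $Q'$ is regular or terminal. Lemma~\ref{close} now gives \eqref{compat}, and then \eqref{slow}.

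Let $Y^Q:=q^Q$ if $Q$ is terminal and $Y^Q:=\check y$ otherwise. Define $Y:=\sum_Q\phi_QY^Q$ in $U$ and $Y:=\check y$ outside $U$. By \eqref{top}, terminal cubes accumulate only at $t=T$. Thus $Y=\check y$ near every point of $([0,T)\times O)\setminus U$.

Let $Q'$ be a neighbor of $Q$, and let $f:=Y_j^{Q'}-q_j^Q$. Then
\[
|f|+r_Q^2|Pf|\lesssim w_j(Q)\quad\text{on }Q'^{**}.
\]
This is clear if $Q'$ is large. If $Q'$ is small, then $Y^{Q'}\sim q^Q$ on $Q'^{**}$ by \eqref{compat}, and $Y^{Q'}$ solves the last $n-1$ equations there, with $|PY_1^{Q'}|\le M$. So the bound follows from Lemma~\ref{close}(i). The interior estimates then give $r_Q|\nabla f|\lesssim w_j(Q)$ on $Q'^*$. Since $Y_j-q_j^Q=\sum_{Q'}\phi_{Q'}(Y_j^{Q'}-q_j^Q)$ on $Q$, we get \eqref{Yq}.

It remains to check the final value at $x\in O_1$. As $t\to T$, the cubes $Q$ with $(t,x)\in Q^*$ have sizes tending to $0$. If one of them is regular and $t\ge T/2$, then $x\notin K$, so $\check y(t,x)\to v(x)$. For the terminal ones, \eqref{poly} applied to $q_j^Q-v_j(x)$ gives
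\[
|q_j^Q(t,x)-v_j(x)|\lesssim\sup_{B(x_Q,50r_Q)}|v_j-v_j(x)|+r_Q^2,
\]
which tends to $0$. Hence $Y(t,x)\to v(x)$.\cqfd

From now on $r$, $w_j$ and $W_j$ denote the functions on $U$ equal to $r_Q$, $w_j(Q)$ and $W_j(Q)$ on each $Q\in\mathcal W$. We use the norms
\[
\|z\|_j:=\|z/w_j\|_{L^\infty(U)},\qquad\|f\|_j':=\|r^2f/w_j\|_{L^\infty(U)} .
\]
For $j<n$, set
\[
f_{j+1}:=PY_{j+1}-Y_j^{p_j},\qquad g_j(z):=(Y_j+z)^{p_j}-Y_j^{p_j}.
\]
By \eqref{Yq} and Lemma~\ref{close}(i), we have $|PY_1|\lesssim1$, $|Y_j|\lesssim W_j$ and $\|f_j\|'_j\le C_1$ for some constant $C_1$. We look for $y=Y+z$, where
\begin{equation}\label{eqz}
Pz_{j+1}=g_j(z_j)-f_{j+1}\ \text{ in }U,\qquad|Pz_1|\lesssim1,\qquad\|z_j\|_j\lesssim1 .
\end{equation}

We need a local parametrix for $P$. Let $\kappa$ be the product of $H$ by a smooth function equal to $1$ near $0$ and compactly supported in the unit $d$-ball. Then $\kappa\in L^1$ and $P\kappa=\delta_0-k$, where $\delta_0$ is the Dirac mass and $k\in C_0^\infty$. Set $\kappa_\rho(t,x):=\rho^{-N}\kappa(t/\rho^2,x/\rho)$ and $k_\rho(t,x):=\rho^{-N-2}k(t/\rho^2,x/\rho)$. For $f\in L^\infty(U)$, define
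\[
Ef:=\sum_Q\kappa_{r_Q}*(f\chi_Q),\qquad Rf:=\sum_Qk_{r_Q}*(f\chi_Q).
\]
The terms of index $Q$ are continuous and supported in $Q^*$. Therefore, by \eqref{slow},
\begin{equation}\label{param}
PEf=f-Rf\ \text{ in }U,\qquad\nu_j(f):=\|Ef\|_j+\|Rf\|_j'\lesssim\|f\|_j' .
\end{equation}
Moreover $E$ and $R$ send weak-$*$ convergent sequences in $L^\infty(U)$ to pointwise convergent sequences.

The next lemma inverts $g_j$ approximately. This is where the oddness of the exponents matters.

\begin{lem}\label{bump}
Let $j<n$, $\Lambda\ge1$ and $\theta>0$. There are a constant $\Lambda'$, independent of $\check y$ and $v$, and a map
\[
\Psi:\{h\in L^\infty(U);\ \|h\|'_{j+1}\le\Lambda\}\to C^\infty(U)
\]
such that $\psi=\Psi(h)$ satisfies
\[
\|\psi\|_j+\|P\psi\|_j'\le\Lambda',\qquad\nu_{j+1}(g_j(\psi)-h)\le\theta .
\]
The map $\Psi$ sends weak-$*$ convergent sequences to sequences converging in $C^\infty(U)$.
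\end{lem}

\noindent\textbf{Proof of Lemma~\ref{bump}.}
We define $\psi$ on each $Q\in\mathcal W$ separately. Identify $Q$ with $Q_0:=[0,1)^{1+N}$ by a translation and a parabolic dilation. Set
\[
p:=p_j,\quad\varepsilon:=\frac{w_j}{W_j}\in(0,1],\quad\mathsf y:=\frac{Y_j}{W_j},\quad\mathsf q:=\frac{q_j^Q}{W_j},\quad\mathsf h:=\frac{r^2h}{w_{j+1}} .
\]
By \eqref{Yq} and Lemma~\ref{close}(iii),
\begin{equation}\label{norm}
|\mathsf y-\mathsf q|\lesssim\varepsilon,\qquad\varepsilon+\sup_{Q_0}|\mathsf q|\asymp1,\qquad|\mathsf h|\le\Lambda .
\end{equation}
For $c\in\R$ we have $g_j(w_jc)=r^{-2}w_{j+1}\mathsf g(\cdot,c)$, where
\[
\mathsf g(X,c):=\frac{(\mathsf y(X)+\varepsilon c)^p-\mathsf y(X)^p}{\varepsilon}.
\]
Since $p$ is odd, $\mathsf g$ is strictly increasing in $c$ and has the sign of $c$. Also, the homogeneous polynomial $((a+b)^p-a^p)/b$ is positive for $(a,b)\neq(0,0)$, so $|\mathsf g(X,c)|\asymp|c|(|\mathsf y(X)|+\varepsilon|c|)^{p-1}$. By \eqref{norm}, $|\mathsf g(X,c)|\lesssim1$ for $|c|\le1$, and
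\begin{equation}\label{gsize}
|\mathsf g(X,c)|\asymp|c|\big(|\mathsf q(X)|+\varepsilon|c|\big)^{p-1}\quad\text{for }|c|\ge1 .
\end{equation}

Divide $Q_0$ into ordinary cubes $J$ of side $\ell$, where $1/\ell$ is an integer to be chosen. The implied constants below do not depend on $\ell$. Let $\varphi_J$ be rescaled copies of one smooth function with values in $[0,1]$, compactly supported in the interior of $J$ and equal to $1$ on the concentric cube $J'$ of side $\ell/2$. The map $c\mapsto\int_J\mathsf g(X,c\varphi_J(X))\,dX$ is an increasing homeomorphism of $\R$. So there is a unique $c_J$ such that
\begin{equation}\label{match}
\int_J\mathsf g(X,c_J\varphi_J(X))\,dX=\int_J\mathsf h(X)\,dX,
\end{equation}
and it depends continuously on the right-hand side. We set $\psi:=w_j\sum_Jc_J\varphi_J$ on $Q$. This defines $\Psi$ and proves its continuity.

Suppose that $|c_J|\ge1$. For polynomials of bounded degree, the supremum of $|\mathsf q|^{p-1}$ on $J$ is bounded by a constant times its average on $J'$. Using \eqref{gsize}, and the fact that the integrand on the left of \eqref{match} has constant sign, we get
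\begin{equation}\label{rh}
|c_J|\Big(\sup_J|\mathsf q|+\varepsilon|c_J|\Big)^{p-1}\lesssim\frac1{|J|}\int_{J'}|\mathsf g(X,c_J)|\,dX\le\frac1{|J|}\Big|\int_J\mathsf h\Big|\le\Lambda .
\end{equation}
This has two consequences, both of which also hold when $|c_J|\le1$. First, $\sup_J|\mathsf q|+\varepsilon\gtrsim\ell^{\sigma_j}$ by \eqref{norm}, so
\begin{equation}\label{cJ}
|c_J|\lesssim\Lambda\ell^{-\sigma_j(p-1)} .
\end{equation}
Second, by \eqref{gsize} and \eqref{rh}, the function
\[
F:=\Big(\mathsf g\big(\cdot,\textstyle\sum_Jc_J\varphi_J\big)-\mathsf h\Big)\chi_{Q_0}
\]
satisfies $|F|\lesssim\Lambda$, uniformly in $\ell$.

By \eqref{match}, $F$ has mean zero on each $J$. Hence, for every compactly supported Lipschitz function $\kappa'$,
\[
|\kappa*F|\lesssim\Lambda\big(\|\kappa-\kappa'\|_{L^1}+\ell\operatorname{Lip}(\kappa')\big),\qquad|k*F|\lesssim\Lambda\ell .
\]
Scaling back and summing over the cubes, with the help of \eqref{slow}, we obtain
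\[
\nu_{j+1}(g_j(\psi)-h)\lesssim\Lambda\big(\|\kappa-\kappa'\|_{L^1}+\ell\operatorname{Lip}(\kappa')+\ell\big).
\]
Choose $\kappa'$ and then $\ell$ so that the left-hand side is at most $\theta$. With $\ell$ fixed, \eqref{cJ} gives the bound $\Lambda'$.\cqfd

We return to \eqref{eqz}. The constants are chosen from the last equation to the first. Let $\Lambda_n':=0$ and $\theta_n:=1$. For $j=n-1,\dots,1$, set
\[
\Lambda_{j+1}:=C_1+\Lambda'_{j+1}+1,
\]
and let $\Psi_j$ and $\Lambda_j'$ be given by Lemma~\ref{bump} with $\Lambda=\Lambda_{j+1}$ and $\theta=\theta_{j+1}/2$. Then choose $\theta_j\in(0,1]$ such that
\begin{equation}\label{lip}
\|\psi\|_j\le\Lambda_j',\quad\|\xi\|_j\le\theta_j\quad\Longrightarrow\quad\nu_{j+1}\big(g_j(\psi+\xi)-g_j(\psi)\big)\le\theta_{j+1}/2 .
\end{equation}
This is possible by \eqref{param}, because
\[
|g_j(\psi+\xi)-g_j(\psi)|\lesssim(1+\Lambda_j')^{p_j-1}W_j^{p_j-1}|\xi|\le(1+\Lambda_j')^{p_j-1}\theta_j\,r^{-2}w_{j+1}.
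\]

Let $\mathcal H$ be the set of $h=(h_2,\dots,h_n)$ such that $\|h_j\|_j'\le\Lambda_j$ for all $j$. Since $w_j\lesssim r^2$, it is bounded in $L^\infty(U)^{n-1}$. It is convex, and compact and metrizable for the weak-$*$ topology. For $h\in\mathcal H$, let $\psi_j:=\Psi_j(h_{j+1})$ for $j<n$, and $\psi_n:=0$. Starting from $e_1:=0$, define successively
\[
z_j:=\psi_j+Ee_j\ \ (j\le n),\qquad e_{j+1}:=g_j(z_j)-h_{j+1}\ \ (j<n).
\]
Lemma~\ref{bump} and \eqref{lip} give $\nu_j(e_j)\le\theta_j$ by induction. Therefore the formula
\[
\Phi(h)_j:=f_j+P\psi_j-Re_j,\qquad2\le j\le n,
\]
defines a map $\Phi:\mathcal H\to\mathcal H$.

This map is weak-$*$ continuous. Indeed, along a weak-$*$ convergent sequence in $\mathcal H$, the $\psi_j$ converge in $C^\infty(U)$. By induction on $j$, the $z_j$ converge pointwise and boundedly, and the $e_j$ converge weak-$*$. So $\Phi(h)$ converges pointwise and boundedly, to the image of the limit.

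By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point $h$. For this $h$, \eqref{param} gives
\[
Pz_{j+1}=P\psi_{j+1}-Re_{j+1}+e_{j+1}=(h_{j+1}-f_{j+1})+(g_j(z_j)-h_{j+1}).
\]
Moreover $|Pz_1|=|P\psi_1|\le\Lambda_1'$ and $\|z_j\|_j\le\Lambda_j'+1$. Thus \eqref{eqz} holds.

Finally, extend $z$ by $0$ outside $U$. Since $|z_j|\lesssim r^2\lesssim d(\cdot,U^c)^2$, the extension is continuous. Let $\eta_\varepsilon:=\sum_{r_Q\ge\varepsilon}\phi_Q\in C_0^\infty(U)$. Then
\[
P(\eta_\varepsilon z_j)=\eta_\varepsilon Pz_j+z_j(\partial_t+\Delta)\eta_\varepsilon-2\operatorname{div}(z_j\nabla\eta_\varepsilon).
\]
The function $Pz_j$ is bounded in $U$. The functions $z_j(\partial_t+\Delta)\eta_\varepsilon$ and $z_j\nabla\eta_\varepsilon$ are bounded uniformly in $\varepsilon$, and tend to $0$ pointwise as $\varepsilon\to0$. Hence the distribution $Pz_j$ on $\R^{1+N}$ is the extension by $0$ of its restriction to $U$. Since $f_{j+1}=0$ near every point of $((0,T)\times O)\setminus U$, the map $y:=Y+z$ satisfies the required equations in $(0,T)\times O$. As $|z_j|\lesssim T-t$, it has the same limit as $Y$ when $t\to T$. Proposition~\ref{suf} is proved.\cqfd

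\section{Proofs of Theorems~\ref{main} and~\ref{cost}}\label{secmain}

We use one controllability result, for a single linear heat equation with Dirichlet boundary condition. For every nonempty open set $\omega_0\subset\Omega$, every bounded initial state can be steered to $0$, in any positive time, by a bounded control acting in $\omega_0$. See \cite[Theorem 3.1]{FZ} or \cite[Proposition 3.2]{LB}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}.}
Clearly (b) implies (a). Assume (a). A translation in time of the last half of the trajectory gives (Ext). Let $O\Subset\omega$. For $r_0$ small, Proposition~\ref{nec} gives \eqref{star}, with one value of $s$, on all balls $B\subset O$ of radius at most $r_0$. On the other balls, \eqref{star} holds for large $s$, because $v$ is bounded and the right-hand side is at least $sr_0^{\sigma_j}$ when $s\ge1$. This proves (c).

Assume (c), and let $y^0$ and $T$ be given. By first using the zero control, we may assume that $T<\tau$ and that $y^0$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. Translate $(\bar y,\bar u)$ in time so that its final time is $T$. Let $\zeta\in C_0^\infty(\omega)$ be equal to $1$ near $K$, and let $\hat y:=(1-\zeta)\bar y$, extended by $0$ on $K$. By the interior gradient estimate, the functions
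\[
\hat f_1:=P\hat y_1,\qquad\hat f_{j+1}:=P\hat y_{j+1}-\hat y_j^{p_j}
\]
are bounded on $(0,T)\times\Omega$. Outside the support of $\zeta$, we have $\hat f_1=\bar u\chi_\omega$ and $\hat f_{j+1}=0$.

We join $y^0$ to $\hat y$ by means of $n$ controls. Let $\omega_0\Subset\omega$ be a ball, and let $t_j:=T/2+jT/(4n)$ for $0\le j\le n$. Let $\check y$ be the solution, with initial state $y^0$ and Dirichlet condition, of
\[
P\check y_1=\check f_1,\qquad P\check y_{j+1}=\check y_j^{p_j}+\check f_{j+1},\qquad\text{where }\check f_j:=\hat f_j\chi_{\{t>T/2\}}+u_j .
\]
Here $u_j$ is bounded and supported in $[t_{j-1},t_j]\times\overline{\omega_0}$. It is chosen by induction, as follows. If $\check y_i=\hat y_i$ for $t\ge t_{j-1}$ and all $i<j$, then $P(\check y_j-\hat y_j)=u_j$ for $t>t_{j-1}$. We take for $u_j$ a control steering $\check y_j-\hat y_j$ to $0$ at time $t_j$. Then $\check y_j=\hat y_j$ for $t\ge t_j$.

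Thus $\check y(T)=v$ outside $K_1:=\operatorname{supp}\zeta\cup\overline{\omega_0}$, and $\check f_2,\dots,\check f_n$ are supported in $[T/2,T]\times K_1$. By (Int), Proposition~\ref{suf} applies with the compact set $K_1$ and any open set $O$ such that $K_1\subset O\Subset\omega$. Extend the resulting $y$ by $\check y$ outside $O$, and let $u:=Py_1$. This control is bounded and vanishes outside $\omega$. If $\bar u=0$, it vanishes outside $\overline O$. By the maximum principle, $y$ is the solution of \eqref{sys} with control $u$ and initial state $y^0$. Its value at time $T$ is $v$.\cqfd

\noindent\textbf{Proof of Theorem~\ref{cost}.}
We use the homogeneity noted in \cite{CG}. For $\lambda>0$, the transformation $y_j\mapsto\lambda^{m_j}y_j$, $u\mapsto\lambda u$ preserves \eqref{sys}. It multiplies $[v]_{\R^N}$ by $\lambda$, because $1+\sum_{i<j}m_i(p_i-1)=m_j$. It therefore suffices to treat the two normalized cases below.

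Suppose that $u$ steers $0$ to $v$ and $\|u\|_{L^\infty}\le1$. Then $|y_j|\lesssim1$ by the maximum principle. On balls which do not meet $K$, \eqref{star} is trivial. On the other balls, the argument used above for (a)$\Rightarrow$(c) gives \eqref{star} with $s\lesssim1$. Hence $[v]_{\R^N}\lesssim1$.

Suppose now that $[v]_{\R^N}<1$. Fix a ball $B$ which contains both $K$ and a unit ball disjoint from $K$. Since $v_j=0$ on this unit ball, the equivalence of norms on polynomials gives $\sup|v_j|\lesssim\osc_{\sigma_j}(v_j,B)$. By \eqref{star} and induction on $j$, we get $\sup|v_j|\lesssim1$. Proposition~\ref{suf}, with $\check y=0$ and $K\subset O\Subset\omega$, then gives a control steering $0$ to $v$ with $\|u\|_{L^\infty}\lesssim1$.\cqfd

\noindent\textbf{Proof of Corollary~\ref{zyg}.}
Only the $j$-th inequality of \eqref{star} is not trivial. For $i<j$ we have $S_i=s^{m_i}r^{\sigma_i}$, so this inequality reads $\osc_{\sigma_j}(v_j,B)\le s^{m_j}r^{\sigma_j}$. As in the preceding proof, $\sup|v_j|$ is controlled by the oscillation of $v_j$ on a fixed ball. Thus $[v]_{\R^N}^{m_j}\asymp\|v_j\|_{\mathcal Z^{\sigma_j}}$, and Theorems~\ref{main} and~\ref{cost} apply.\cqfd

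\appendix
\section{Proof of Theorem~\ref{oned}}\label{app}

We use the rotation $z\mapsto iz$ of \cite{SW} and a deformation of contours as in \cite{ET}. No smallness is needed, because the system is triangular. For $\rho,t>0$, let
\[
G_t^\rho f(z):=\frac1{\sqrt{4\pi t}}\int_{-\rho}^\rho e^{-(z-\xi)^2/4t}f(\xi)\,d\xi .
\]
This function is entire in $z$ and satisfies $\partial_tG_t^\rho f=\partial_z^2G_t^\rho f$.

\begin{lem}\label{contour}
Let $0<\rho'<\rho$ and let $f$ be holomorphic near $\overline{D_\rho}$. Then $\sup_{D_{\rho'}}|G_t^\rho f|\le C\sup_{D_\rho}|f|$, with $C$ independent of $t$ and $f$. Moreover $G_t^\rho f\to f$ uniformly on $D_{\rho'}$ as $t\to0$.
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{contour}.}
For $z\in D_{\rho'}$, replace $[-\rho,\rho]$ by $[-\rho,z]\cup[z,\rho]$. With $c_\pm:=\rho\mp z$, this gives
\[
G_t^\rho f(z)=\sum_\pm\frac{c_\pm}{\sqrt{4\pi t}}\int_0^1e^{-s^2c_\pm^2/4t}f(z\pm sc_\pm)\,ds .
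\]
We have $\Re c_\pm\ge|\Im c_\pm|+\rho-\rho'$. Hence $\Re(c_\pm^2)\ge(\rho-\rho')^2$ and $c_\pm\int_0^\infty e^{-s^2c_\pm^2/4t}ds=\sqrt{\pi t}$. Both claims follow.\cqfd

\emph{Necessity.} Condition (Int) follows from Theorem~\ref{main}. The two ends of $\Omega$ are treated in the same way, so we consider $x=0$. The control vanishes on $(0,\rho_0)$ for some $\rho_0>a$. As the exponents are odd, the odd extension of $y$ solves the uncontrolled equations in $(0,T)\times(-\rho_0,\rho_0)$. We show by induction on $j$ that, for all $t_1\in(0,T)$ and $\rho'<\rho_0$, the functions $y_j(t,\cdot)$, $t\in[t_1,T]$, have uniformly bounded holomorphic extensions to $D_{\rho'}$.

Let $\rho\in(\rho',\rho_0)$, and let $\zeta\in C_0^\infty(-\rho_0,\rho_0)$ be equal to $1$ near $[-\rho,\rho]$. Apply Duhamel's formula on $\R$ to $\zeta y_j$, starting at time $t_1/2$. The initial value contributes an entire function, bounded on $D_{\rho'}$ for $t\ge t_1$. The source $P(\zeta y_j)$ is bounded and compactly supported. Its part in $\{|\xi|\ge\rho\}$ contributes a bounded holomorphic function on $D_{\rho'}$, since $\Re((z-\xi)^2)\ge(\rho-\rho')^2$ there. The remaining part is $0$ if $j=1$. If $j>1$, it contributes
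\[
\int_{t_1/2}^tG^\rho_{t-s}\big(y_{j-1}(s)^{p_{j-1}}\big)\,ds,
\]
which is bounded and holomorphic on $D_{\rho'}$ by Lemma~\ref{contour} and the induction hypothesis. This completes the induction. The extensions are odd by the identity theorem.

\emph{Sufficiency.} Let $v_j$ also denote the odd holomorphic extension to $D_{a+\varepsilon}$. Choose $a+\varepsilon>\rho_1>\dots>\rho_n>a$, and set
\[
\widetilde G_t^\rho f(z):=G_t^\rho[f(i\,\cdot)](-iz).
\]
Since $iD_\rho=D_\rho$, Lemma~\ref{contour} holds for $\widetilde G_t^\rho$. Moreover $(\partial_t+\partial_z^2)\widetilde G_t^\rho f=0$. The change of variable $\xi\mapsto-\xi$ shows that $\widetilde G_t^\rho$ preserves oddness, and the property of being real on the real axis. For $t\in(0,1]$, define
\[
V_1(t):=\widetilde G_t^{\rho_1}v_1,\qquad V_{j+1}(t):=\widetilde G_t^{\rho_{j+1}}v_{j+1}-\int_0^t\widetilde G_{t-s}^{\rho_{j+1}}\big(V_j(s)^{p_j}\big)\,ds,
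\]
and let $V_j(0):=v_j$. By Lemma~\ref{contour}, Cauchy's estimates and induction, $V_j$ is continuous on $[0,1]\times D_{\rho_j}$. It is odd and holomorphic in $z$, real for real $z$, and
\[
(\partial_t+\partial_z^2)V_1=0,\qquad(\partial_t+\partial_z^2)V_{j+1}=-V_j^{p_j}.
\]
Thus $\bar y(t,x):=V(-t,x)$ solves the uncontrolled equations in $(-1,0)\times(0,\rho_n)$, vanishes at $x=0$, and equals $v$ at $t=0$. Together with the same construction at $x=L$, this gives (Ext) with $\bar u=0$ and with $K$ a large enough compact subinterval of $(a,b)$. Theorem~\ref{main} then provides the control.\cqfd

\end{document}
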